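# Learning Efficient Strategies for Monadic Recursive Queries on Random Tree-Shaped Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive rules can lead a query processor arbitrarily deep into its database, so the order of its retrievals decides whether its expected cost is even finite. We study monadic Datalog queries (equivalently, monadic second-order queries) on tree-shaped databases of bounded fan-out. The database is read top-down, and is generated by a branching process that gives every legal record positive probability.

We prove a dichotomy. Either one fixed strategy, PBF, which uses no statistics, has a cost with an exponential tail, or every strategy has infinite expected cost. In the second case, any strategy allowed $k$ retrievals uses $\Omega(\sqrt k)$ of them on average, and this exponent is sharp. For rational probabilities, it is decidable which case holds.

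In the first case, a learning algorithm, RPAO, finds a strategy that is probably within $\epsilon$ of the optimal adaptive cost. It is given neither the probabilities nor a bound on that cost. It observes $\tilde O(\epsilon^{-2})$ records of each sort, times a polynomial in the schema's parameters and the optimal cost of the hardest subquery. Our bound on its running time is not polynomial. Finally, we show that it is undecidable whether a given strategy is exactly optimal.

## 1 Introduction

A query processor can stop as soon as the facts it has retrieved settle the query. Its cost therefore depends on its *strategy*, the rule by which it chooses the next retrieval. Greiner [Gre92] proposed learning this strategy by watching the processor work. His PAO algorithm estimates the success probability of each retrieval and returns a strategy that is probably approximately optimal; see also [Smi89, GO96, GHJM06].

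That analysis concerns a finite inference graph, and its bounds grow with the cost of searching the whole graph. It leaves out recursion, the main reason for having a deductive database. A recursive rule base unfolds into a graph of unbounded size. A reasonable-looking strategy can then have infinite expected cost, and a sample of running times does not by itself rule this out.

This paper develops the theory for monadic recursion, with conjunction and shared subgoals allowed. The databases are trees of bounded fan-out, whose records are drawn independently, given their sorts, with positive probabilities. In this setting we prove the following.

1. If any strategy has finite expected cost, then the cost of PBF ("Pruned Breadth-First" search) has an exponential tail. Otherwise every strategy obeys a square-root lower bound (Theorem 1). For rational probabilities, the two cases can be told apart effectively (Theorem 3).
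2. If every subquery can be answered at expected cost at most $M$, some strategy has an exponential tail whose scale is polynomial in $M$ and the fan-out alone (Theorem 2).
3. Whenever the optimal cost is finite, RPAO ("Recursive PAO") learns an $\epsilon$-optimal strategy. Its sample size per sort is polynomial in $M$, $1/\epsilon$ and the schema's parameters, and it does not need to know $M$ (Theorem 4).
4. Exact optimality is undecidable, even with known probabilities and unit costs (Theorem 5).

Several earlier lines of work are related. Finite expected cost is an average-case relative of Datalog boundedness, which is undecidable in general [GMSV93] and decidable for monadic programs [CGKV88]. Recursively generated random trees are a model of probabilistic XML, where the problem studied is to compute the probability of an answer [BKOS10]. Property testers use constantly many probes for certain recursive queries on arbitrary databases, but give approximate answers [ALM+26]. Index rules solve certain branching search problems in which one success suffices [KO03].

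The closest work is in probability. Johnson, Podder and Skerman [JPS20] introduced the tree of *pivotal* nodes of a tree automaton, and used it to study when a fixed point of the automaton comes from a measurable labelling of trees. Holroyd and Martin [HM21] studied when particular games on random trees have finite expected length. Those results concern measurability and depth, rather than the number of nodes an algorithm reads. Aizenman and Newman [AN84] proved that a percolation cluster of finite mean size has an exponential tail, and we use their tree-graph method to count pivotal nodes. Counting is not enough here, because a strategy does not know which nodes are pivotal, and those nodes need not settle the query. The construction in Subsection 3.2 closes this gap.

Section 2 gives an example and the definitions. Sections 3 and 4 present PBF and RPAO. Section 5 discusses the assumptions and the consequences for finite databases.

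## 2 Motivation, Example and Definitions

Consider the rule

```
win(X) :- move(X,Y), not win(Y).
```

on a database that stores a game tree. One retrieval returns the moves from one position. Suppose each position has two moves with probability $p$, and none otherwise. A finite part of the tree almost surely settles the root exactly when $p\le\sqrt3/2$ [HM21, Propositions 3 and 7]. In this range, the probability $x$ of a win satisfies $x=p(1-x^2)$.

The depth-first strategy evaluates the first move completely. It evaluates the second only if the first leads to a win for the opponent. Its expected cost therefore satisfies $C=1+p(1+x)C$. This has a finite nonnegative solution only if $p(1+x)<1$, that is, only if $p<2/3$.

Much of this work is wasted, since the second move might have settled the matter. A move is indispensable only when the other move leads to a win for the opponent. A position has on average $2px=\sqrt{1+4p^2}-1$ indispensable moves, which is below $1$ exactly when $p<\sqrt3/2$.

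A processor cannot see in advance which moves are indispensable. Nevertheless, Theorem 1 shows that $\sqrt3/2$ is the true threshold. At $p=0.8$, depth-first search has infinite expected cost, while the cost of PBF has an exponential tail. At $p=\sqrt3/2$, the query is almost surely settled, but every strategy has infinite expected cost.

### 2.1 Definitions

A **schema** is a finite set of *sorts*, which can be thought of as tables. Each sort has its own finite set of possible *records*, with $n$ records in all. A record specifies the sorts of its children, of which there are at most $b$, where $b\ge2$. A **database** of sort $\sigma$ is a finite ordered tree of records that obeys the schema and has a root of sort $\sigma$. We assume that each sort has a database. Queries are asked at a sort $\sigma_0$ that is never a child; this can be arranged by copying a sort.

A **query** is a yes/no property of $\sigma_0$-databases that is recognized by a finite bottom-up tree automaton. These are exactly the properties expressible in monadic second-order logic [TW68], or in monadic Datalog over the tree [GK04].

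A *frame* for $\sigma$ is a $\sigma_0$-database with one subtree of sort $\sigma$ replaced by a hole. Two $\sigma$-databases have the same **state** if they give the same answer in every frame. Each sort has finitely many states, which can be computed by minimizing the automaton. Each record $r$ gives a map $f_r$ from its children's states to its own state. The states of $\sigma_0$ are the answers.

A **distribution** $\theta$ specifies, for each sort, a probability distribution that is positive on all its records. A random *$\sigma$-tree* is grown from a root of sort $\sigma$ by drawing each node's record independently from the distribution of its sort. This tree may be infinite. It then models the top of a very deep database; see Subsection 5.2. A schema, query and distribution form an **instance**.

A *prefix* is a finite set of nodes, closed under taking parents, together with their records. A node outside the prefix is *open* if it is the root or its parent is in the prefix. A prefix **resolves** a node if all assignments of states to the open nodes give that node the same state. Equivalently, all completions of the prefix to a database give it the same state.

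A **strategy** $\Theta$ for $\sigma$ retrieves open nodes of a $\sigma$-tree, one at a time, until the root is resolved. It may be adaptive and randomized. Each sort has a rational retrieval cost in $[1,c]$. We write $T(\Theta)$ for the number of retrievals, possibly infinite, and $C[\Theta]$ for the expected cost. Define

$$\mathrm{OPT}_\sigma=\inf_{\Theta\text{ for }\sigma}C[\Theta],\qquad \mathrm{OPT}=\mathrm{OPT}_{\sigma_0},\qquad M=\max_\sigma \mathrm{OPT}_\sigma .$$

Thus $M$ is the optimal cost of the hardest subquery. Strategies are for $\sigma_0$ unless we say otherwise.

**Note 1.** A subtree whose sort has only one state cannot affect the answer, and reading it supplies only random bits. We delete such sorts and ignore constant queries. So every sort has at least two states, and $M\ge1$.

**Note 2.** The tree-shaped inference graphs of [Gre92], with independent arcs and retrieval probabilities in $(0,1)$, are non-recursive instances. Use one sort per arc, whose record says whether that arc is blocked, and one extra node for the root.

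**Note 3.** An instance is **determined** if, for every $\sigma$, some prefix almost surely resolves the root of a $\sigma$-tree. Two resolving prefixes of the same tree agree, since their union has a completion. In a determined instance, therefore, almost surely every node has a *true state*, and true states obey the maps $f_r$.

**Note 4.** In a determined instance, let $v$ lie in the subtree of $u$. The *side nodes* of the path from $u$ to $v$ are the off-path children of the path nodes other than $v$. Fix the records above $v$ on the path, and give the side nodes their true states. This defines a map $g_{u,v}$ from states of $v$ to states of $u$.

Following [JPS20], we call $v$ **pivotal for** $u$ if $g_{u,v}$ is not constant. In particular, $u$ is pivotal for itself. "Pivotal" alone means pivotal for the root, which we denote by $o$. We write $|v|$ for the depth of $v$, and set

$$\chi=\max_\sigma E[\text{number of pivotal nodes of a }\sigma\text{-tree}]\ \ge 1 .$$

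## 3 The PBF Algorithm

Given all records at depths less than $d$, the answer is a function of the states at depth $d$. A node at depth $d$ is *live* if this function depends on its state. That is, some two assignments that differ only at this node give different answers.

**PBF retrieves the live nodes, level by level.**

The parent of a live node is live. Nothing beneath a node that is not live can affect the answer. By induction on $d$, PBF can thus identify the live nodes at depth $d$ from the records it has already retrieved, and the root is resolved if there are none. PBF never consults $\theta$.

**Theorem 1 (Dichotomy).** *For every instance, exactly one of the following holds.*

*(a) There are $A,\alpha>0$ such that $Pr[T(\mathrm{PBF})>k]\le Ae^{-\alpha k}$ for all $k$.*

*(b) There is $\gamma>0$ such that $E[\min(T(\Theta),k)]\ge\gamma\sqrt k$ for every strategy $\Theta$ and every $k\ge1$.*

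*Case (a) holds iff $\mathrm{OPT}<\infty$, and iff the instance is determined and $\chi<\infty$.*

The exponent in (b) is sharp. Let each node have zero or two children with equal probability, and carry a fair bit. To find the parity of all the bits, a strategy must read the whole tree, whose size exceeds $k$ with probability $\Theta(k^{-1/2})$.

The constants in (a) depend on the instance. The next theorem gives a uniform bound for a strategy that may depend on $\theta$.

**Theorem 2 (Polynomial Tail Scale).** *In any instance with $\mathrm{OPT}<\infty$, we have $M<\infty$, and every sort has a strategy $\Theta$ with*

$$Pr[T(\Theta)>y]\ \le\ 2\exp\!\left(-\frac{y}{68\,b^3M^4}\right)\qquad\text{for all }y\ge0 .$$

### 3.1 Subqueries and pivotal nodes

We first show that a strategy for the query yields strategies for all its subqueries.

**Lemma 1.** *Each instance has a constant $D\ge1$ such that, for every strategy $\Theta$ and sort $\sigma$, some strategy $\Theta_\sigma$ for $\sigma$ satisfies*

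$$E[\min(T(\Theta_\sigma),k)]\le D\,E[\min(T(\Theta),k)]\qquad\text{for all }k\le\infty .$$

**Proof.** For each pair of states of $\sigma$, choose a frame that separates them. Given a $\sigma$-tree, $\Theta_\sigma$ places it in each chosen frame in turn and simulates $\Theta$. It answers retrievals in the frame itself, and never repeats a real retrieval. When all simulations have halted, any two completions of its prefix give the same answer in every chosen frame. They therefore have the same state.

A random $\sigma_0$-tree agrees with a frame $F$ outside the hole with some probability $\rho_F>0$. Given this event, the subtree in the hole is a $\sigma$-tree. Hence

$$E[\min(T(\Theta_\sigma),k)]\le\sum_F E[\min(T(\Theta),k)\mid F]\le\Big(\sum_F\rho_F^{-1}\Big)E[\min(T(\Theta),k)].$$

Let $D$ be the largest of these sums over all sorts. □

In particular, $\mathrm{OPT}<\infty$ implies $M<\infty$, which implies that the instance is determined.

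Pivotal nodes in a determined instance have three properties.

**(P1)** If $w$ is on the path from $u$ to $v$, then $g_{u,v}=g_{u,w}\circ g_{w,v}$. So if $v$ is pivotal for $u$, then $w$ is pivotal for $u$ and $v$ is pivotal for $w$.

**(P2)** The existence of a node at position $v$, its sort, and the map $g_{o,v}$ depend only on records outside the subtree of $v$. Given those records, this subtree is a fresh random tree of its sort.

**(P3)** A prefix that resolves the root contains every pivotal node. Otherwise, by (P1), some open node $w$ is pivotal. Give the other open nodes their true states. The root's state is then the non-constant function $g_{o,w}$ of the state assigned to $w$, a contradiction.

Property (P3) gives $\chi\le M$.

**Lemma 2.** *Suppose the instance is determined and $\chi<\infty$. Let $z=(1-\frac1{2\chi})^{-1}$. For every sort,*

$$E\sum_{v\text{ pivotal}}z^{|v|+1}\le2\chi .$$

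**Proof.** Consider sequences $o,w_1,\dots,w_j,v$ in which each node is pivotal for the one before it, with repetitions allowed. By (P2) and induction on $j$, their expected number is at most $\chi^{j+1}$. By (P1), each pivotal $v$ ends $\binom{|v|+j}{j}$ of them. Multiply by $(2\chi)^{-j}$ and sum over $j\ge0$, using $\sum_j\binom{d+j}{j}x^j=(1-x)^{-d-1}$. □

### 3.2 The core

In this subsection the instance is determined and $\chi<\infty$.

Fix a *probe* for each sort. This is a deterministic procedure that makes a bounded number of retrievals in the subtree of a node. Call the node *easy* if its probe resolves it, and *hard* otherwise. Hardness depends only on the node's subtree.

For a hard node $u$, define its *segment* as the following path. Start at $u$. While the current node has exactly one hard child, and that child is pivotal for $u$, move to that child. Segments are almost surely finite, since $\chi<\infty$. The last node of a segment is a *fork* if it has at least two hard children.

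The **core** $K(u)$ consists of the segment of $u$ and, if that segment ends at a fork, the cores of all the fork's hard children. For an easy node, $K(u)=\emptyset$.

All side nodes along a segment are easy, so a strategy can test pivotality there. At a fork it makes no such test and pursues every hard child. The next lemma shows that forks are too rare for this to be expensive.

**Lemma 3.** *Suppose that, for every sort, the root is hard with probability at most $t=1/(16b^2\chi^2)$. Then, for every sort and every $x\ge0$,*

$$Pr[\,|K(o)|>x\,]\le e^{-x/(2\chi)} .$$

**Proof.** Let $K_i(u)$ consist of the first $i$ generations of segments of $K(u)$, with $K_0(u)=\emptyset$. With $z$ as in Lemma 2, put

$$G_i=\max_\sigma E\big[z^{|K_i(o)|}\,\mathbf 1[o\text{ hard}]\big].$$

We show by induction that $G_i\le4\chi t$. Clearly $G_0\le t$.

Let $i\ge1$, suppose $o$ is hard, and let $v$ end its segment. Then $v$ is hard and pivotal. If $v$ is not a fork, $|K_i(o)|=|v|+1$. If it is a fork, we must add $|K_{i-1}(w)|$ for each hard child $w$. Therefore

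$$z^{|K_i(o)|}\mathbf 1[o\text{ hard}]\ \le\sum_{v\text{ pivotal}}z^{|v|+1}\Big(\mathbf 1[v\text{ hard}]+\sum_W\prod_{w\in W}z^{|K_{i-1}(w)|}\mathbf 1[w\text{ hard}]\Big),$$

where $W$ ranges over sets of at least two children of $v$.

The expression in parentheses depends only on the subtree of $v$. Given the record of $v$, the factors in each product are independent. By (P2) and Lemma 2,

$$G_i\le2\chi\Big(t+\sum_{j\ge2}\frac{(bG_{i-1})^j}{j!}\Big).$$

The induction hypothesis gives $(bG_{i-1})^2\le16b^2\chi^2t^2=t\le1$. The sum is then at most $(bG_{i-1})^2\le t$, so $G_i\le4\chi t$.

By monotone convergence, $E[z^{|K(o)|}\mathbf 1[o\text{ hard}]]\le4\chi t\le1$. Markov's inequality and $1/z\le e^{-1/(2\chi)}$ finish the proof. □

### 3.3 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** By Lemma 1 and (P3), the instance is determined and $\chi\le M<\infty$. Let $k_0=\lceil16b^2M^3\rceil\le17b^2M^3$. For each sort, choose the probe of at most $k_0$ retrievals that is least likely to fail. By Markov's inequality, it fails with probability at most $M/k_0\le1/(16b^2\chi^2)$. So Lemma 3 applies.

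The strategy first probes the root. Whenever it finds that a node is in the core, it retrieves that node and probes all its children. Each probe is run from its beginning, using stored records where possible. This reveals which children are hard and the states of the easy ones. As the side nodes along a segment are easy, the strategy can compute the maps $g_{u,w}$ that it needs to continue building the core.

If the core is finite, this resolves the first node $u$ of each segment. To see this, work upward from the lowest segments, and let $v$ end the segment of $u$.

- If $v$ has no hard child, or is a fork, all its children are resolved. Hence so are $v$ and $u$.
- Otherwise $v$ has one hard child $w$, and $g_{u,w}$ is constant. The side nodes of the path to $w$ are resolved, so $u$ is resolved.

The strategy makes at most $k_0+(1+bk_0)|K(o)|\le2bk_0(1+|K(o)|)$ retrievals. Lemma 3 gives

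$$Pr[T>y]\le e^{1/(2M)}e^{-y/(4bk_0M)}\le2e^{-y/(68b^3M^4)}.\qquad□$$

**Proof of Theorem 1.** Statement (a) implies $\mathrm{OPT}<\infty$, and (b) implies $\mathrm{OPT}=\infty$. It therefore suffices to treat three cases.

*Case 1: the instance is determined and $\chi<\infty$.* We prove (a). Let each probe read the top $h$ levels of its subtree. Since the instance is determined, Lemma 3 applies when $h$ is large enough.

Let $v$ be live at depth $d\ge h$, and let $w_i$ be its ancestor at depth $i$. We claim that $w_0,\dots,w_{d-h}$ all lie in $K(o)$.

Take two assignments to depth $d$ that differ only at $v$ and give different answers. They give different states to every ancestor of $v$. On the other hand, the probe of a node at depth at most $d-h$ reads only records at depths less than $d$. If such a node is easy, it has its true state under both assignments. Thus $w_0,\dots,w_{d-h}$ are hard, and $w_0\in K(o)$.

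Now let $1\le i\le d-h$, and suppose $w_{i-1}$ lies in $K(o)$, on the segment of $u$. If $w_{i-1}$ has a hard child other than $w_i$, it is a fork, so $w_i\in K(o)$. Otherwise all side nodes of the path from $u$ to $w_i$ are easy, and have their true states under both assignments. The assignments give $u$ different states, so $g_{u,w_i}$ is not constant, and $w_i$ extends the segment. This proves the claim.

Each core node has at most $b^h$ descendants exactly $h$ levels below it, and the top $h$ levels of the tree hold fewer than $b^h$ nodes. So there are at most $b^h(1+|K(o)|)$ live nodes. Lemma 3 gives (a).

*Case 2: the instance is not determined.* For some $\sigma$, with probability $\gamma_0>0$ no prefix resolves the root of a $\sigma$-tree. Lemma 1 gives $E[\min(T(\Theta),k)]\ge\gamma_0k/D$, which implies (b).

*Case 3: the instance is determined and $\chi=\infty$.* We prove (b). Let $Z_d$ count the pivotal nodes of depth at most $d$, and let $\chi_d=\max_\sigma E[Z_d]$. Then $\chi_0=1$ and $\chi_d\to\infty$. By (P1), $\chi_{d+1}\le1+b\chi_d\le2b\chi_d$.

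Classify ordered pairs of these nodes by their lowest common ancestor $w$, which is pivotal. Each member of a pair is either $w$ or is pivotal for a child of $w$, and the two members cannot use the same child. By (P2) and the independence of the children's subtrees,

$$E[Z_d^2]\le\chi_d(1+b\chi_d)^2\le4b^2\chi_d^3 .$$

Given $k\ge2b^2$, take the largest $d$ with $\chi_d\le\sqrt{k/2}/b$. Then $\chi_d\ge\sqrt{k/2}/(2b^2)$. Choose a sort attaining $\chi_d$. Since $\min(Z,k)\ge Z-Z^2/(4k)$ for all $Z\ge0$,

$$E[\min(Z_d,k)]\ \ge\ \chi_d-\frac{b^2\chi_d^3}{k}\ \ge\ \frac{\chi_d}{2}\ \ge\ \frac{\sqrt k}{6b^2}.$$

By (P3) and Lemma 1, (b) holds for these $k$ with $\gamma=1/(6b^2D)$. It holds for smaller $k$ because $T(\Theta)\ge1$. □

### 3.4 Deciding which case holds

**Theorem 3 (Decidability).** *Given an instance with rational probabilities, it is decidable whether $\mathrm{OPT}<\infty$.*

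**Proof.** We express "determined and $\chi<\infty$" in the first-order theory of the real numbers, which is decidable [Tar51].

Let $X_d$ be the set of root states consistent with the top $d$ levels. These nonempty sets decrease to a limit $X_\infty$. The instance is determined iff $X_\infty$ is almost surely a singleton, for every sort.

Let $q$ specify, for each sort, a distribution on nonempty sets of its states. Define $\Phi(q)$ by drawing a record $r$, drawing an independent set from $q$ for each child, and taking the image of their product under $f_r$. The map $\Phi$ is polynomial, and the law of $X_\infty$ is one of its fixed points.

Conversely, let $q$ be any fixed point. Attach independent sets drawn from $q$ to the nodes at depth $d$, and propagate them upward. The root receives a subset of $X_d$ whose law is given by $q$. Letting $d\to\infty$, we see that the instance is determined iff every fixed point of $\Phi$ is concentrated on singletons. In that case the fixed point is unique, and is the law $\pi$ of the true states. Thus both the condition and $\pi$ are first-order definable.

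Now define a matrix $J$ indexed by triples $(\sigma,x,x')$, where $x\ne x'$ are states of $\sigma$. Its entry in row $(\sigma,x,x')$ and column $(\tau,y,y')$ is the expected number of children $v$ of the root of a $\sigma$-tree such that

$$v\text{ has sort }\tau,\qquad g_{o,v}(y)=x,\qquad g_{o,v}(y')=x'.$$

These entries are polynomials in $\theta$ and $\pi$. By (P1) and (P2), $J^d$ gives the corresponding counts at depth $d$. A node contributes to some entry iff it is pivotal, and it contributes to boundedly many. So $\chi<\infty$ iff $\sum_dJ^d$ converges. For a nonnegative matrix, this holds iff some positive vector $\xi$ satisfies $J\xi<\xi$ in every coordinate. □

## 4 The RPAO Algorithm

PBF has finite expected cost whenever that is possible, but it need not be close to optimal. RPAO watches the query processor and builds a nearly optimal replacement. Its inputs are the schema, the query, the retrieval costs and $\epsilon,\delta\in(0,1)$.

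A **$k$-plan** is a deterministic strategy that is cut off after $k$ retrievals. Write $B$ for its expected cost and $U$ for the probability that it leaves the root unresolved. Write $\hat B$ and $\hat U$ for these quantities under an estimate $\hat\theta$. A plan minimizing any nonnegative combination of $\hat B$ and $\hat U$ can be found by backward induction over all legal prefixes of at most $k$ nodes.

The subroutine Estimate$(\Delta,\delta')$ watches the processor until it has seen

$$m=\left\lceil\frac{n+\ln(1/\delta')}{2\Delta^2}\right\rceil \tag{1}$$

new records of every sort. It returns the frequencies among the first $m$ records of each sort.

> **Algorithm RPAO$(\epsilon,\delta)$**
>
> **L1:** For $k=2,4,8,\dots$:
> - Let $\hat\theta\leftarrow$ Estimate$\big(1/(8bk^2),\ \delta/(2k)\big)$.
> - For each sort, find a $k$-plan minimizing $\hat U$.
> - If all these plans have $\hat U\le3/(8bk)$, go to L2.
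>
> **L2:** Define the *fallback* $\Theta_F$ as follows. To resolve a node, run the $k$-plan of its sort. If that fails, recursively resolve each node it leaves open.
>
> **L3:** Let $L\leftarrow6bk^2$. Take the least integer $j\ge1$ such that $\Lambda2^{-j}\le\epsilon/2$, where
> $$\ell=\lceil2cL\ln(2e\cdot2^j)\rceil,\qquad H=j\ell,\qquad\Lambda=2bcLH .$$
>
> **L4:** Let $\hat\theta\leftarrow$ Estimate$\big(\epsilon/(8H\Lambda),\ \delta/2\big)$. Find an $H$-plan for $\sigma_0$ minimizing $\hat B+\Lambda\hat U$.
>
> **Return** the strategy $\Theta_{rpao}$ that runs this plan and, if it fails, applies $\Theta_F$ to the open nodes.

*Figure 1: Code for RPAO*

**Theorem 4 (Correctness of RPAO).** *Suppose an instance has $\mathrm{OPT}<\infty$, and the observed processor answers independent queries using a strategy that almost surely halts, such as PBF. With probability at least $1-\delta$, RPAO halts, returns a strategy with*

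$$C[\Theta_{rpao}]\le\mathrm{OPT}+\epsilon ,$$

*and uses at most*

$$\mathrm{poly}(b,c,M)\cdot\frac{n+\ln(1/\delta)}{\epsilon^2}\,\ln^8\frac2\epsilon$$

*observed records of each sort. The polynomial is the same for all instances.*

The proof appears in Subsection 4.2. Poor estimates can make the returned strategy slow, but never wrong, since it answers only when the root is resolved.

**Computational Efficiency:** A prefix can be encoded by listing, in depth-first order, each node's record and which of its children are present. So each sort has at most $(H+1)(2^bn)^H$ prefixes of at most $H$ nodes. Backward induction takes time polynomial in this number and the size of the automaton and the estimates. The proof gives $H\le\mathrm{poly}(b,c,M)\ln^2(2/\epsilon)$. For a fixed instance and confidence, this time is therefore $\exp(O(\ln^2(2/\epsilon)))$. The bound is exponential in a polynomial of $M$.

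### 4.1 Obtaining the samples

RPAO never has to steer the processor toward a sort. Every sort $\sigma$ has a frame that separates two of its states. With some probability $\rho_\sigma>0$, the tree agrees with that frame. The node in the hole is then pivotal, so by (P3) every strategy that halts retrieves it. Collecting $m$ records of every sort therefore takes at most $m\sum_\sigma1/\rho_\sigma$ queries in expectation.

A node's record is independent of the decision to retrieve it, given its sort. Hence the successive observed records of each sort are independent draws from that sort's distribution.

There are at most $2^n$ pairs consisting of a sort and a set of its records. By Hoeffding's inequality, the frequency of such a set exceeds its probability by more than $\Delta$ with probability at most $e^{-2m\Delta^2}$. So by (1), with probability at least $1-\delta'$, Estimate is *accurate*: for every sort, $\hat\theta$ is within $\Delta$ of $\theta$ in total variation.

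When the estimate is accurate, we can couple the runs of a $k$-plan under $\theta$ and $\hat\theta$, one retrieval at a time. The two runs differ with probability at most $k\Delta$.

### 4.2 Proof of Theorem 4

The confidence parameters in Figure 1 sum to at most $\delta$. We assume from now on that every call to Estimate is accurate.

*Step 1: the loop ends.* In L1, each $k$-plan has $|U-\hat U|\le1/(8bk)$. Let $L_0=68b^3M^4$. By Theorem 2, every sort has a $k$-plan with $U\le2e^{-k/L_0}$. This is at most $1/(4bk)$ once $k\ge L_0\ln(8bk)$, and the test then succeeds. So the loop ends with

$$k=O(b^3M^4\ln(bM)),$$

and each selected plan has $U\le1/(2bk)$.

*Step 2: the fallback has an exponential tail.* Each call in $\Theta_F$ works on a fresh subtree. Given the past, it fails with probability at most $1/(2bk)$. A failure creates at most $bk$ further calls.

Let $N$ count the failures. If $N\ge i\ge1$, then $i$ failures occur among the first $1+(i-1)bk\le ibk$ calls. Apply Markov's inequality to $2$ raised to the number of failures among the first $ibk$ calls. This gives

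$$Pr[N\ge i]\le2^{-i}\Big(1+\frac1{2bk}\Big)^{ibk}\le(\sqrt e/2)^i\le e^{-i/6}.$$

Since $T(\Theta_F)\le bk^2(1+N)$, we obtain $Pr[T(\Theta_F)>y]\le2e^{-y/L}$ for every sort. In particular, $E[T(\Theta_F)]\le2L$. More generally, for any event $\mathcal E$ of probability $u>0$,

$$E\big[T(\Theta_F)\mathbf 1_{\mathcal E}\big]\le\int_0^\infty\min(u,2e^{-y/L})\,dy=Lu\ln\frac{2e}{u}. \tag{2}$$

*Step 3: a good $H$-plan exists.* Let $P^*$ be an $H$-plan minimizing $B$ under the true distribution. Every strategy can be cut off after $H$ retrievals, and randomization does not help in this finite problem. Hence $B(P^*)\le\mathrm{OPT}$.

Let $u_i$ be the probability that $P^*$ has not resolved the root after $i$ retrievals. If $i+\ell\le H$, its expected cost after the $i$-th retrieval is at least $\ell u_{i+\ell}$. It could instead switch at that point to $\Theta_F$, started at the root and reusing stored records. By the minimality of $P^*$ and (2), whenever $u_i>0$,

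$$\ell\,u_{i+\ell}\le cL\,u_i\ln\frac{2e}{u_i}.$$

By the choice of $\ell$, we have $u_{i+\ell}\le u_i/2$ whenever $u_i\ge2^{-j}$. After $j$ blocks of $\ell$ retrievals, $U(P^*)=u_H\le2^{-j}$. Therefore

$$B(P^*)+\Lambda U(P^*)\le\mathrm{OPT}+\epsilon/2 . \tag{3}$$

*Step 4: the returned strategy is good.* A failed $H$-plan leaves at most $bH$ open nodes. Their subtrees are fresh, and the fallback spends at most $2cL$ on each in expectation. So the plan $P$ chosen in L4 satisfies $C[\Theta_{rpao}]\le B(P)+\Lambda U(P)$.

For any $H$-plan, $B+\Lambda U$ is the expectation of a quantity in $[0,2\Lambda]$. By the coupling in Subsection 4.1, it differs from $\hat B+\Lambda\hat U$ by at most $2\Lambda H\cdot\epsilon/(8H\Lambda)=\epsilon/4$. Applying this to $P$ and $P^*$, and using (3), gives $C[\Theta_{rpao}]\le\mathrm{OPT}+\epsilon$.

*Step 5: the sample size.* We have $j=O(\ln(bcL/\epsilon))$, so $H=O(cL\ln^2(bcL/\epsilon))$. By (1), L1 uses $O(b^2k^4(n+\ln(k/\delta)))$ records per sort. L4 uses $O(b^2c^2L^2H^4\epsilon^{-2}(n+\ln(1/\delta)))$. Step 1 bounds $k$ and $L$ by polynomials in $b$ and $M$, which gives the stated total. □

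If $\theta$ is known and rational, we can run the algorithm with $\hat\theta=\theta$. The value of $B+\Lambda U$ found in L4 then lies in $[\mathrm{OPT},\mathrm{OPT}+\epsilon/2]$. So a finite optimal cost can be computed to any desired precision.

### 4.3 Exact optimality is undecidable

**Theorem 5.** *Given an instance with rational probabilities and unit costs, together with a strategy of expected cost exactly $5$, it is undecidable whether $\mathrm{OPT}<5$.*

**Proof.** We use the following known result. Given a probabilistic finite automaton with two input letters, rational transition probabilities and a fixed start state, it is undecidable whether some word $w$ has acceptance probability $\mathrm{acc}(w)>1/2$ [NH69, CL89]; see [Rot24, Theorem 1]. The empty word can be checked separately, so we consider nonempty words. This problem was used to prove undecidability in planning by [MHC03].

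*The instance.* The database has a *spine*, which continues after each node with probability $1/2$. Its length $k$ has mean $2$. Each spine node carries a uniform letter $a$ and a fair bit, and has two leaf children.

- Its $X$-leaf carries a fair bit.
- Its $Y$-leaf carries a fair bit and an independent tag. With probability $3/4$, the tag is blank. Otherwise it is a random map on the automaton's states, whose value at each state is drawn independently from the transition probabilities for $a$.

Let $X$ be the parity of the $X$-bits. If some tag is blank, let $Y$ be the parity of the $Y$-bits. Otherwise let $Y$ say whether the maps, applied in spine order, send the start state to an accepting state. The query is the exclusive-or of $X\vee Y$ with the parity of the spine bits. A tree automaton evaluates it by storing three parities, a flag and a composed map.

Every strategy must retrieve the whole spine, and loses nothing by doing so first. It then knows the word $w$ and must settle $X\vee Y$. Neither $X$ nor $Y$ is settled while one of its leaves is unread.

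Suppose $j\ge1$ of the $Y$-leaves are unread. With probability $1-4^{-j}$, one of them is blank, and $Y$ is then a fair bit. So the conditional probability of $Y$ lies in

$$\big[\tfrac12-\tfrac12 4^{-j},\ \tfrac12+\tfrac12 4^{-j}\big]. \tag{4}$$

The same bound holds trivially for $X$. Before any leaf is read,

$$Pr[Y\mid w]=\tfrac12+4^{-k}\big(\mathrm{acc}(w)-\tfrac12\big).$$

*Interleaving does not help.* Suppose $i\ge1$ leaves of $X$ and $j\ge1$ leaves of $Y$ are unread. Let $x$ and $y$ be the conditional probabilities of $X$ and $Y$. Finishing $X$ first, or $Y$ first, has expected cost

$$V_X=i+(1-x)j\qquad\text{or}\qquad V_Y=j+(1-y)i .$$

We show by induction on $i+j$ that the optimal remaining cost is $\min(V_X,V_Y)$. The argument uses only (4), so by symmetry we may suppose that an $X$-leaf is read next.

If $i=1$, the cost is $V_X$. Let $i\ge2$, and let $x'$ be the new conditional probability of $X$. By induction, the best cost, including this retrieval, is

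$$E[\min(V_X',\,V_Y+y)],\qquad\text{where }V_X'=i+(1-x')j\text{ has mean }V_X .$$

If $j\ge i$, then (4) gives

$$2\big(x'j-y(i-1)\big)\ \ge\ (1-4^{1-i})\,i-(1+4^{-i})(i-1)\ =\ 1-(5i-1)4^{-i}\ >\ 0 .$$

This says that $V_X'<V_Y+y$ for every outcome, so the cost is $V_X$.

If $j<i$, the values of $V_X'$ lie in an interval of length $j4^{1-i}\le1/4<y$. Either all of them are at most $V_Y+y$, and the cost is $V_X$, or all of them exceed $V_Y$, and the cost is at least $V_Y$. This completes the induction.

*The optimal cost.* The strategy that reads the spine, then $X$, and then $Y$ if necessary has expected cost $E[5k/2]=5$. By the induction above,

$$\mathrm{OPT}=5-E\Big[k\,4^{-k}\max\big(0,\ \mathrm{acc}(w)-\tfrac12\big)\Big].$$

Every nonempty word has positive probability. So $\mathrm{OPT}<5$ iff some nonempty word has $\mathrm{acc}(w)>1/2$. □

## 5 Conclusions

### 5.1 General comments about PBF and RPAO

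PBF keeps no statistics, and RPAO gathers its data with one counter per record. Their guarantees assume that [1] the database is a tree of bounded fan-out, read from the top; [2] the query is finite-state; [3] records are independent given their sorts, with a fixed distribution; and [4] every legal record has positive probability.

Assumption [4] cannot be dropped from Theorem 1. Give the root three subtrees in which each node has zero or two children with equal probability. Let it be legal for a leaf to be marked, but give this probability zero. Ask whether some subtree has no marked leaf. Every strategy must exhaust one subtree, and the smallest of the three has more than $k$ nodes with probability $\Theta(k^{-3/2})$. Interleaving the three searches has finite expected cost, yet no strategy has an exponential tail.

We have not optimized the polynomials in Theorems 2 and 4. We leave open which classes of recursive queries allow a polynomial-time learner, and what replaces Theorem 1 for databases with cycles.

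### 5.2 Database applications

The model describes hierarchical data such as documents, bills of materials and game trees. Theorem 1 has a direct consequence for finite databases of this kind. Draw the top $d$ levels from the branching process. Then let an adversary attach, at depth $d$, any databases of at most $s$ nodes each, where $s$ is fixed.

In case (a), PBF retrieves at most $s$ nodes for each live node of the process. Its expected cost is therefore bounded independently of $d$, even when the expected size of the database is exponential in $d$. In case (b), the first $d$ retrievals of any strategy see only random records, so its expected cost is at least $\gamma\sqrt d$. For rational probabilities, Theorem 3 thus decides whether a query can be answered with a constant expected number of retrievals as these databases grow.

### 5.3 Contributions

Recursion raises a question that does not arise for finite inference graphs: whether any strategy has finite expected cost. For monadic queries on branching-process databases with positive record probabilities, we answered this question with an effective criterion, and showed that one strategy has an exponential tail whenever the criterion holds. We then showed that finiteness is the only further condition needed to learn a probably approximately optimal strategy, with a sample size per sort that is polynomial in the cost of the hardest subquery. Exact optimality cannot be recognized by any algorithm, even when the distribution is known.
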